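# The Sharp-Crack Limit of a Time-Discrete Phase-Field Fracture Control Problem for Almost Every Toughness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the optimal control, by boundary forces, of phase-field fracture in linearized elasticity in dimension $d\ge2$. In each of a fixed number of time steps the state is a global energy minimizer, and the forces act on an unbreakable part of the body. The length $\varepsilon$ tends to zero, with residual stiffness $\kappa=o(\varepsilon)$ and irreversibility penalty $\gamma\gg1/\varepsilon$. For almost every toughness field, we prove that every time-discrete Griffith evolution is the limit of exact phase-field evolutions for nearby controls. Consequently, the optimal values converge, and optimal controls converge along subsequences, to those of the control problem for sharp cracks with unknown path and topology. For the same toughness fields, the Griffith cracks and strains are unique for a residual set of controls. An example with constant toughness and a one-parameter family of controls shows that the exceptional set cannot be omitted.

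**Key words.** optimal control, phase-field, Griffith fracture, bilevel optimization, reverse approximation

**AMS subject classifications.** 49J21, 49J45, 74R10

## 1. Introduction

This paper asks whether optimal controls for a phase-field model approximate optimal controls for sharp cracks. Neitzel, Wick and Wollner [22] introduced a control problem whose states minimize, step by step, the Ambrosio–Tortorelli regularization [2] of the Francfort–Marigo energy [14]. This leaves the crack path free, whereas earlier analysis had fixed the crack [18] or its path [19]. They obtained existence and first order conditions after replacing the minimization by its Euler–Lagrange equations. Later work treated the limit in the irreversibility penalty [23] and second order conditions [17]. All of these results keep the length $\varepsilon$ fixed.

For the forward problem, the limit $\varepsilon\to0$ was established by Giacomini [16] in antiplane shear and by Duong and Friedrich [11] in planar elasticity, both in continuous time. They show that phase-field evolutions accumulate at *some* Griffith evolution. This does not suffice for optimization. Griffith evolutions are not unique, and an optimal control may be precisely a load at which two cracks have the same energy. One needs to know that *every* Griffith evolution is a limit, which does not follow from $\Gamma$-convergence. The reverse approximation theory of Mielke and Rindler [20], applied to optimal control in [24], achieves this by admitting approximate minimizers as states. We know of no earlier result for exact phase-field minimizers.

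We work with a fixed number of time steps and with global minimizers, as in the bilevel problem $(\mathrm P^\gamma)$ of [22]. Following [9], we apply the forces to an unbreakable part of the body, called the grip. Without it, a loaded piece could be cut off and the sharp energy would in general be unbounded below. The toughness $G$ is a positive continuous function. For all $G$ outside an exceptional set, we prove the following.

1. Every Griffith evolution is the limit of all phase-field evolutions belonging to suitable controls $q_n\to q$. For a residual set of controls, the Griffith cracks and strains are unique (Theorem 8.1).
2. The optimal values converge to that of the sharp-crack problem, whichever energy minimizers are selected. Asymptotically optimal controls and states converge, along subsequences, to solutions of that problem (Theorem 8.2).

The exceptional set does not depend on the cost functional, the number of steps or the regularization parameters. It is meagre, also among smooth fields, and has probability zero if, for instance, $\log G$ is a Gaussian field of Matérn type (Theorem 7.3). It can contain the constants. We make no claim about continuous time or about the Euler–Lagrange relaxation used in [22].

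The main step is to make a given evolution nearly the only one by perturbing $G$. Breaking ties by perturbing the lower level is an old idea in bilevel optimization [21], and random perturbations are used to select cracks in computations [15]. The difficulty here is that a single function $G$ serves all time steps, so a perturbation that selects one crack may destroy the earlier ones. We therefore proceed backwards in time and rescale the earlier loads so that the earlier cracks remain exact minimizers.

We also need forward convergence with a grip, variable toughness and a penalty, in any dimension. Since [11, 16] do not cover this, we prove it for our time-discrete setting. The proof combines the jump transfer idea of Francfort and Larsen [12] with arguments of Besicovitch, in the form used for planar sets by Chang, Dąbrowski, Orponen and Villa [7].

Sections 2 and 3 introduce the models and the optimization problems. Sections 4–6 treat the forward limit. Section 7 contains the selection argument, Section 8 the main theorems, and Section 9 the counterexample.

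## 2. The Fracture Problem and its Regularization

### 2.1. Notation

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain, and write $\mathcal H=\mathcal H^{d-1}$. The grip $\Omega_g\subset\Omega$ is a nonempty open set with Lipschitz boundary, and $\Omega_b=\Omega\setminus\overline{\Omega_g}$ is the brittle part. We assume that $I=\Omega\cap\partial\Omega_g$ is a $C^1$ hypersurface with $\mathcal H(\bar I\cap\partial\Omega)=0$. The boundary parts $\Gamma_D$ and $\Gamma_N$ are disjoint Borel subsets of $\partial\Omega\setminus\overline{\Omega_b}$.

The symbols $(\cdot,\cdot)$ and $\|\cdot\|$ refer to $L^2(\Omega)$ unless a subscript names another set. The elasticity tensor $\mathbb C$ is constant, symmetric and positive definite on symmetric matrices, and $e(u)$ is the symmetric gradient. The constant $c$ may change from line to line.

We allow an elastic foundation of stiffness $\lambda\ge0$ and a loading device of stiffness $\beta\ge0$. We require that the grip is held in place, that is,

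$$(\mathbb Ce(u),e(u))_{\Omega_g}+\lambda\|u\|_{\Omega_g}^2+\beta\|u\|_{\Gamma_N}^2\ge c\|u\|^2_{H^1(\Omega_g)}\tag{2.1}$$

with $c>0$, for all $u\in H^1(\Omega_g;\mathbb R^d)$ vanishing on $\Gamma_D$. This always holds if $\lambda>0$. It holds with $\lambda=\beta=0$ if $\Omega_g$ is a connected collar of $\partial\Omega$ and $\mathcal H(\Gamma_D)>0$. The latter case enforces the assumption of [22] that the crack stays away from the boundary.

### 2.2. Brittle Fracture

We use the spaces $SBV^2$ and $GSBD^2$ of [1, 8]. The superscript means that the jump set $J_u$ has finite measure and that $\nabla u$, respectively $e(u)$, lies in $L^2$. Let $\mathcal U$ consist of all $u\in GSBD^2(\Omega)$ with $u|_{\Omega_g}\in H^1$, $u=0$ on $\Gamma_D$ and $\lambda u\in L^2$. For $q\in Q:=L^2(\Gamma_N;\mathbb R^d)$ put

$$W(q;u)=\tfrac12(\mathbb Ce(u),e(u))+\tfrac\lambda2\|u\|^2+\tfrac\beta2\|u\|^2_{\Gamma_N}-(q,u)_{\Gamma_N},$$

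omitting the second term if $\lambda=0$.

A *crack* is a rectifiable Borel set $K\subset\Omega\setminus\Omega_g$ with $\mathcal H(K)<\infty$. Cracks are identified up to $\mathcal H$-null sets. We fix an initial crack $K^0$ that is closed in $\Omega$. Given a positive $G\in C(\bar\Omega)$ and $q\in Q^M$, a *Griffith evolution* is a family $(u^i,K^i)_{i=1}^M$ such that

$$u^i\in\operatorname*{argmin}_{v\in\mathcal U}\Big\{W(q^i;v)+\int_{K^{i-1}\cup J_v}G\,d\mathcal H\Big\},\qquad K^i=K^{i-1}\cup J_{u^i}.\tag{C}$$

### 2.3. The Phase-Field Model

Fix parameters $\varepsilon_n,\kappa_n\in(0,1)$ and $\gamma_n\in(0,\infty]$ with

$$\varepsilon_n\to0,\qquad \kappa_n/\varepsilon_n\to0,\qquad\gamma_n\varepsilon_n\to\infty.\tag{2.2}$$

All statements about sequences apply equally to subsequences of the index $n$. Let $V=\{v\in H^1(\Omega;\mathbb R^d):v=0\text{ on }\Gamma_D\}$ and $\Phi=H^1(\Omega;[0,1])$. For $\varphi\in\Phi$ set $g_n(\varphi)=(1-\kappa_n)\varphi^2+\kappa_n$ in $\Omega_b$ and $g_n(\varphi)=1$ in $\Omega_g$. Define the measure

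$$\mu_n[\varphi]=\Big(\frac{(1-\varphi)^2}{2\varepsilon_n}+\frac{\varepsilon_n}2|\nabla\varphi|^2\Big)dx\ \ge\ (1-\varphi)|\nabla\varphi|\,dx .$$

Let $W_n(q;u,\varphi)$ be $W(q;u)$ with $\mathbb C$ replaced by $g_n(\varphi)\mathbb C$. Starting from $\varphi_n^0\in\Phi$, a *phase-field evolution* is a family $(u_n^i,\varphi_n^i)_{i=1}^M$ of solutions of

$$\min_{(u,\varphi)\in V\times\Phi}\ W_n(q^i;u,\varphi)+\int_\Omega G\,d\mu_n[\varphi]+\frac{\gamma_n}4\|(\varphi-\varphi_n^{i-1})^+\|_{L^4}^4 .\tag{C$_n$}$$

For $\gamma_n=\infty$ the last term stands for the constraint $\varphi\le\varphi_n^{i-1}$. The bounds $0\le\varphi\le1$ are no restriction, since truncation does not increase the energy. Solutions exist by (2.1), Korn's inequality and the direct method.

### 2.4. Convergence of Phase Fields to Cracks

Let $d\ell$ be the motion invariant measure on oriented lines, normalized so that Crofton's formula reads $\int\#(\ell\cap K)\,d\ell=\mathcal H(K)$ for rectifiable $K$. For $f\in W^{1,1}(A)$ we then have

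$$\int\!\!\int_{\ell\cap A}|\partial_\ell f|\,ds\,d\ell=\int_A|\nabla f|\,dx,\qquad \int\!\!\int_{\ell\cap A}|f|\,ds\,d\ell=c\int_A|f|\,dx.$$

A sequence $\varphi_n\in\Phi$ *screens* a crack $K$ if $\mu_n[\varphi_n](\Omega)$ is bounded and, for every open ball $U\Subset\Omega$ and every $t>0$, the measure of

$$\{\ell:\ \ell\cap K\cap U\neq\emptyset,\ \ \varphi_n\ge t\text{ on }\ell\cap U\cap\Omega_b\}\tag{2.3}$$

tends to zero. A sequence that screens two cracks screens their union. We write $\varphi_n\to K$ if $\varphi_n$ screens $K$ and $\mu_n[\varphi_n](\Omega)\to\mathcal H(K)$.

We assume throughout that $\varphi_n^0\to K^0$. This covers $K^0=\emptyset$ with $\varphi_n^0=1$. It also covers a closed flat disc $K^0\subset\Omega_b$ with $\varphi_n^0=1-\exp(-\operatorname{dist}(\cdot,K^0)/\varepsilon_n)$.

### 2.5. Results from the Literature

Besides standard facts from [1], we use the following.

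**(A)** [6] If $\|e(u_k)\|+\mathcal H(J_{u_k})$ is bounded, $u_k\in GSBD^2(\Omega)$, then there are a subsequence, a set $A\subset\Omega$ and $u\in GSBD^2(\Omega)$ vanishing on $A$ such that $|u_k|\to\infty$ a.e. in $A$, $u_k\to u$ a.e. in $\Omega\setminus A$, and $e(u_k)\rightharpoonup e(u)$ in $L^2(\Omega\setminus A)$.

**(B)** [5, Theorem 1.1] For $u\in GSBD^2(\Omega)$ there are $u_k\in SBV^2\cap L^\infty$ with $u_k\to u$ in measure, $e(u_k)\to e(u)$ in $L^2$ and $\mathcal H(J_{u_k}\triangle J_u)\to0$. If $u\in L^2$, then also $u_k\to u$ in $L^2$.

**(C$'$)** [3] Let $O$ be a bounded Lipschitz domain and $u\in GSBD^2(O)$. There are $v\in H^1(O;\mathbb R^d)$ and a set $\omega\subset O$ of finite perimeter such that $v=u$ outside $\omega$ and

$$\|e(v)\|_O\le c\|e(u)\|_O,\qquad \mathcal H(\partial^*\omega)+|\omega|^{(d-1)/d}\le c\,\mathcal H(J_u),\qquad c=c(O).$$

**(D)** [2] For scalar $z\in SBV^2(\Omega)\cap L^\infty$ there are $z_n\in H^1(\Omega)$ and $\chi_n\in\Phi$ with $|z_n|\le\|z\|_\infty$, $z_n\to z$ in $L^2$, $\int(\chi_n^2+\kappa_n)|\nabla z_n|^2\to\|\nabla z\|^2$ and $\mu_n[\chi_n](\Omega)\to\mathcal H(J_z)$.

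**(E)** [8] If $u\in GSBD^2(\Omega)$, then for a.e. line $\ell$, with direction $\xi$, the restriction of $u\cdot\xi$ to $\ell$ is locally in $SBV$, has derivative $e(u)\xi\cdot\xi$, and has jump set $\ell\cap J_u$.

## 3. The Optimization Problems

To compare the two models we use the separable metrizable space

$$Y=H^1(\Omega_g;\mathbb R^d)\times L^2(\Omega;\mathbb R^{d\times d})\times L^2(\Omega;\mathbb R^d)\times\mathcal M^+(\bar\Omega),$$

with the weak* topology on the positive measures and the norm topology on the other factors. The *states* of the two kinds of evolution are

$$y^i=\big(u^i|_{\Omega_g},\,e(u^i),\,\lambda u^i,\,\mathcal H|_{K^i}\big),\qquad y_n^i=\big(u_n^i|_{\Omega_g},\,g_n(\varphi_n^i)^{1/2}e(u_n^i),\,\lambda u_n^i,\,\mu_n[\varphi_n^i]\big).$$

Thus the state contains the whole displacement if $\lambda>0$. For $\lambda=0$ it omits the rigid motions of detached fragments, which (C) does not determine.

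Let $\mathcal S(G,q)$ and $\mathcal S_n(G,q)$ be the subsets of $Y^M$ formed by the states of all Griffith and all phase-field evolutions. We write $\mathcal S_n^\delta(G,q)$ if each step (C$_n$) is solved only up to an error $\delta$ in energy.

Fix a closed convex set $Q_{ad}\subset Q$ containing $0$, for instance $Q$ itself. For $\alpha>0$ and a continuous $F:Y^M\to[0,\infty)$ let

$$J(q,y)=F(y)+\frac\alpha2\sum_{i=1}^M\|q^i\|^2_{\Gamma_N}.$$

The function $F$ may measure the area and location of the cracks, the strains, or the displacement of the grip. If $\lambda>0$, it may be the tracking functional $\frac12\sum_i\|u^i-u_d^i\|^2$ of [22]. The problems to be compared are

$$\min J(q,y)\quad\text{s.t.}\quad q\in Q_{ad}^M,\ y\in\mathcal S(G,q),\tag{P}$$

$$\min J(q,y)\quad\text{s.t.}\quad q\in Q_{ad}^M,\ y\in\mathcal S_n(G,q).\tag{P$_n$}$$

Their infima are denoted by $j$ and $j_n$. Since the controller may have no say in which minimizer occurs, we also consider the worst-case value

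$$j_n^+=\inf_{q\in Q_{ad}^M}\ \sup_{y\in\mathcal S_n(G,q)}J(q,y)\ \ge\ j_n .$$

## 4. Compactness and Lower Bounds

**Lemma 4.1.** *Let $\varphi_n$ screen $K$.*

1. *Every subsequence has a further subsequence along which a.e. line $\ell$ satisfies*
$$\varphi_n\to1\text{ a.e. on }\ell\cap\Omega,\qquad\inf_{\ell\cap U\cap\Omega_b}\varphi_n\to0\ \text{ for every open }U\text{ meeting }\ell\cap K.\tag{4.1}$$
2. *For open $A\subset\Omega$ and $0\le a<b\le1$,*
$$\liminf_n\int_{A\cap\{a<\varphi_n<b\}}(1-\varphi_n)|\nabla\varphi_n|\,dx\ge2\,\mathcal H(K\cap A)\int_a^b(1-t)\,dt.\tag{4.2}$$
*In particular, $\liminf_n\mu_n[\varphi_n](A)\ge\mathcal H(K\cap A)$. If $\varphi_n\to K$, then $\mu_n[\varphi_n]\overset*\rightharpoonup\mathcal H|_K$, and for compact $A\subset\Omega$ the reverse of (4.2) holds with $\limsup$.*
3. *If $\psi_n\in\Phi$, $\mu_n[\psi_n](\Omega)$ is bounded and $\|(\psi_n-\varphi_n)^+\|_{L^4}^4=o(\varepsilon_n)$, then $\psi_n$ screens $K$.*

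*Proof.* 1. We have $\varphi_n\to1$ in $L^2$. Apply the Borel–Cantelli lemma to (2.3) for rational balls and rational $t$, and take a diagonal subsequence.

2. On a line satisfying (4.1), $\varphi_n$ descends from nearly $1$ to nearly $0$ and returns, in any neighborhood of any point of $\ell\cap K$. Fatou's lemma and the formulas of Section 2.4 give (4.2). If the total masses converge, the remaining claims follow by applying (4.2) to complementary sets and to the ranges $(0,a)$ and $(b,1)$.

3. Fix $U$, $t$ and $\Lambda>0$, and put $\rho_n=t^2\varepsilon_n/(16\Lambda)$. Among the lines meeting $K\cap U$, discard those with $\varepsilon_n\int_{\ell\cap U}|\partial_\ell\varphi_n|^2>\Lambda$. They have measure at most $c/\Lambda$. Discard also those on which $\varphi_n\ge t/4$ throughout $\ell\cap U\cap\Omega_b$, and those for which this set has a component shorter than $2\rho_n$. Both families have measure $o(1)$, the second because a.e. line meets $I\cap\bar U$ finitely often.

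On each remaining line, Hölder's inequality gives an interval of length $\rho_n$ in $\ell\cap U\cap\Omega_b$ where $\varphi_n\le t/2$. If $\psi_n\ge t$ there, then $\int_\ell((\psi_n-\varphi_n)^+)^4\ge(t/2)^4\rho_n$. By hypothesis, such lines have measure $o(1)$. Now let $\Lambda\to\infty$. ∎

The next lemma is a variant of the usual slicing argument; compare [11, Section 2.3].

**Lemma 4.2.** *Let $(u_n,\varphi_n)\in V\times\Phi$, put $e_n=g_n(\varphi_n)^{1/2}e(u_n)$, and suppose that $\|e_n\|+\|u_n\|_{H^1(\Omega_g)}+\lambda\|u_n\|+\mu_n[\varphi_n](\Omega)$ is bounded. Then there are a subsequence, $u\in\mathcal U$ and a set $A$ on which $e(u)=0$ such that*

$$u_n\rightharpoonup u\text{ in }H^1(\Omega_g),\qquad\lambda u_n\rightharpoonup\lambda u\text{ in }L^2(\Omega),\qquad e_n\rightharpoonup e(u)\text{ in }L^2(\Omega\setminus A),$$

*and $\varphi_n$ screens $J_u$.*

*Proof.* The coarea formula provides $t_n\in(\frac14,\frac12)$ such that $T_n=\{\varphi_n<t_n\}$ has bounded perimeter. Since $|T_n|\to0$, we may assume $1_{T_n}\to0$ a.e. Apply (A) to $u_n1_{\Omega\setminus T_n}$. By Fatou's lemma, $A\cap\Omega_g$ is null, and $A$ is null if $\lambda>0$. Since $g_n(\varphi_n)\to1$ boundedly in measure and $e_n1_{T_n}\rightharpoonup0$, we obtain $u\in\mathcal U$ and the stated convergences.

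We have $|u_n(x)\cdot\xi|\to\infty$ in measure on $A\times S^{d-1}$, hence a.e. along a subsequence. Suppose that the sets (2.3), with $K=J_u$, have measure bounded below along some subsequence. For large $\Lambda$, this remains true after removing the lines with $\int_{\ell\cap U}|e_n|^2>\Lambda$. So the lines that lie in infinitely many of the remaining sets have positive measure.

On almost every such line, the derivatives of $u_n\cdot\xi$ are bounded in $L^2(\ell\cap U)$ along a subsequence. Along a further one, either $u_n\cdot\xi$ converges uniformly to an $H^1$ function, or $|u_n\cdot\xi|\to\infty$ uniformly. In the second case $u=0$ a.e. on $\ell\cap U$. In both cases $u\cdot\xi$ has no jump in $\ell\cap U$, which contradicts (E). ∎

## 5. Recovery Sequences under Irreversibility

A competitor in (C$_n$) must be able to jump across the previous diffuse crack without paying for it twice. We first show that this crack essentially contains a Lipschitz graph.

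### 5.1. Lipschitz Graphs in a Diffuse Crack

In this subsection, let $\varphi_n\to K$ and let (4.1) hold for a.e. line. Call a direction *regular* if (4.1) holds for a.e. line with that direction. Almost all directions are regular.

A *$\delta$-flat cylinder* is a set $Z=B'_r\times(-r,r)\Subset\Omega$, in Cartesian coordinates $x=(x',x_d)$ with $e_d$ regular, together with the graph $\Sigma$ of some $f\in C^1(\overline{B'_r})$. We require that $f(0)=0$, that $|\nabla f|\le\delta$, and that $Z\cap\Omega_b$ equals either $Z$ or $Z\cap\{x_d>f\}$.

**Lemma 5.1.** *For $\eta\in(0,1)$ there is $\delta=\delta(\eta,d)\in(0,\eta/4)$ with the following property. Let $Z$ be $\delta$-flat with $\mathcal H((K\triangle\Sigma)\cap\bar Z)\le\delta r^{d-1}$, and let $0<\rho<\delta r$. Then for large $n$ there is an $\eta$-Lipschitz function $f_n$ on $B'_r$ with $|f_n-f|\le\rho$, $Z\cap\{x_d>f_n\}\subset\Omega_b$, and*

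$$|\{x'\in B'_r:\varphi_n(x',f_n(x'))>\eta\}|\le\eta r^{d-1}.$$

*Proof.* We measure lengths in units of $r$. The notation $a_n\lesssim\delta$ means $\limsup_na_n\le c(\eta,d)\delta$. Put $L=8/\eta$, $\Pi=[-L,L)^{d-1}$ and $\pi_p(x)=x'-x_dp$ for $p\in\Pi$. The fibers of $\pi_p$ are the lines with direction $(p,1)$. For small $\delta$, each of them meets $\Sigma$ at most once.

*Step 1: one side of the diffuse crack.* By Lemma 4.1(2) and the coarea formula, there are $t_n\in(\eta/2,\eta)$ such that $E_n=Z\cap\partial^*\{\varphi_n<t_n\}$ satisfies

$$\limsup_n\mathcal H(E_n)\le2\mathcal H(K\cap\bar Z).\tag{5.1}$$

Let $\nu$ be the outer normal. We use the slicing of sets of finite perimeter [1, Section 3.11]. On a.e. line with a given direction $\xi$, the points of $E_n$ are alternately entries into and exits from $\{\varphi_n<t_n\}$. The exits are the points with $\nu\cdot\xi>0$, and $\varphi_n=t_n$ at all of them.

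By (4.1), any neighborhood of a point of $\ell\cap K\cap Z$ eventually contains an entry, then a point of $\Omega_b$, then an exit. Hence the negative part of $\#(\ell\cap E_n)-2\#(\ell\cap K\cap\Sigma)$ tends to zero in $L^1(d\ell)$, by dominated convergence. Crofton's formula and (5.1) yield

$$\int\big(\#(\ell\cap E_n)-2\#(\ell\cap K\cap\Sigma)\big)^+d\ell\lesssim\delta.\tag{5.2}$$

Since $e_d$ is regular, all vertical lines outside a set of measure $\lesssim\delta$ contain an entry and an exit within distance $\rho$ of their intersection with $\Sigma$. The exit lies above a point of $\Omega_b$, hence in $\Omega_b$. The area formula and (5.1) now give $\int_{E_n}(1-|\nu_d|)\,d\mathcal H\lesssim\delta$. We may thus discard the exits at which $\nu$ is not close to $e_d$. This leaves a compact set $S\subset E_n\cap\Omega_b\cap\{|x_d-f|<\rho\}$, depending on $n$, with

$$\tfrac12\le\nu\cdot(p,1)\le2\ \text{ on }S\text{ for all }p\in\Pi,\qquad|B'_1\setminus\pi_0(S)|\lesssim\delta .$$

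Let $m_p(w)=\#(S\cap\pi_p^{-1}(w))$. All points counted here are exits, and a line with $m$ exits contains at least $2m-1$ points of $E_n$. Therefore (5.2) implies

$$\int_\Pi\int(m_p(w)-1)^+\,dw\,dp\lesssim\delta.\tag{5.3}$$

*Step 2: Besicovitch's alternative* (compare [7, Section 4]). Let $X_p$ be the set of those $w$ for which $m_p(w)\ge2$, or for which $m_p$ has mean at least $2$ on some ball centered at $w$. The weak maximal inequality gives

$$\int_{X_p}m_p\le|X_p|+\int(m_p-1)^+\le c\int(m_p-1)^+ .$$

For $x\in S$ put $\Theta(x)=\{p\in\Pi:\pi_p(x)\in X_p\}$. The Jacobian of $\pi_p$ on $S$ is $\nu\cdot(p,1)$. Hence Fubini's theorem and (5.3) show that

$$\int_S|\Theta(x)|\,d\mathcal H(x)\lesssim\delta.\tag{5.4}$$

Let $x\in S$ and $h>0$. Let $S'\subset S$ be a Borel set whose points satisfy $|z_d-x_d|\le h$ and $|z'-x'|<L|z_d-x_d|$. We claim that

$$|\Theta(x)|\ge\min\{|\Pi|,\ c_d\,h^{1-d}\mathcal H(S')\}\tag{5.5}$$

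with $c_d>0$. Let $\sigma$ be the image of $h^{1-d}\mathcal H|_{S'}$ under the map $p(z)=(z'-x')/(z_d-x_d)$. Since $\pi_{p(z)}(z)=\pi_{p(z)}(x)$, the measure $\sigma$ is concentrated on $\Theta(x)$.

If $p$ and $p(z)$ lie in a cube $P\subset\Pi$ of side $s$, then $|\pi_p(z)-\pi_p(x)|<\sqrt d\,sh$. So the integral of $m_p$ over the ball of that radius about $\pi_p(x)$ is at least $\frac12h^{d-1}\sigma(P)$. Consequently there is $H=H(d)$ such that $\sigma(P)\ge H|P|$ implies $P\subset\Theta(x)$. If this applies to $\Pi$, then (5.5) holds. Otherwise, the maximal dyadic cubes to which it applies satisfy $\sigma(P)\le2^{d-1}H|P|$, and outside their union $\sigma\le H\,dp$. Thus $\sigma(\Pi)\le2^{d-1}H|\Theta(x)|$, which proves (5.5).

*Step 3: the cone condition.* Choose $c_1>0$ such that $|B'_s(x')\cap B'_1|\ge2c_1s^{d-1}$ for $x'\in B_1'$ and $s\le1$. Put $c_0=\min\{|\Pi|,2^{-d}c_dc_1\}$ and

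$$S_1=\{x\in S:|\Theta(x)|<c_0\},\qquad S_2=\{x\in S_1:|B'_s(x')\cap\pi_0(S_1)|\ge c_1s^{d-1}\text{ for all }s\le1\}.$$

By (5.4), $|B_1'\setminus\pi_0(S_1)|\lesssim\delta$. The maximal inequality then gives $|B_1'\setminus\pi_0(S_2)|\lesssim\delta$.

Fix $x\in S_2$, and suppose that some $y\in S_1$ satisfies $|y_d-x_d|>\eta|y'-x'|$. Let $h\le4\delta<1$ be the supremum of $|y_d-x_d|$ over all such $y$, and choose one with $|y_d-x_d|>h/2$. By the definition of $h$, every $z\in S_1$ with $|z'-x'|<h$ satisfies $|z_d-x_d|\le h$. These points form a set of measure at least $c_1h^{d-1}$. For one choice of $a\in\{x,y\}$, at least half of this set satisfies

$$h/4\le|z_d-a_d|\le2h,\qquad|z'-a'|<2h/\eta\le L|z_d-a_d| .$$

Then (5.5) gives $|\Theta(a)|\ge c_0$, which contradicts $a\in S_1$.

Hence $S_2$ lies on the graph of an $\eta$-Lipschitz function. Truncate this function between $f-\rho$ and $f+\rho$ if $Z\subset\Omega_b$, and between $f$ and $f+\rho$ otherwise. The result $f_n$ still has $S_2$ on its graph, so $\varphi_n(x',f_n(x'))=t_n<\eta$ for a.e. $x'\in\pi_0(S_2)$. It remains to choose $\delta$ small. ∎

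### 5.2. Approximation in the Presence of the Grip

Let $\mathcal Z$ be the set of $z\in SBV^2(\Omega;\mathbb R^d)\cap L^\infty$ that vanish on $\Omega_g$.

**Lemma 5.2.**

1. *For $v\in\mathcal U$ there are $w\in V$ with $w=v$ on $\Omega_g$ and $z_k\in\mathcal Z$ such that $v_k=w+z_k$ satisfies $v_k\to v$ in measure, $\lambda v_k\to\lambda v$ and $e(v_k)\to e(v)$ in $L^2$, and $\mathcal H(J_{v_k}\setminus J_v)\to0$.*
2. *For $z\in SBV^2(\Omega;\mathbb R^d)\cap L^\infty$ there are uniformly bounded $z_n\in H^1(\Omega;\mathbb R^d)$ and $\chi_n\in\Phi$ with*
$$z_n\to z,\quad(\chi_n^2+\kappa_n)^{1/2}\nabla z_n\to\nabla z\quad\text{in }L^2,\qquad\limsup_n\mu_n[\chi_n](\Omega)\le d\cdot\mathcal H(J_z).$$
*If $z\in\mathcal Z$, then $z_n$ can be chosen to vanish on $\Omega_g$.*

*Proof.* 1. Let $w$ be an $H^1$ extension of $v|_{\Omega_g}$, and let $\tilde z_k$ approximate $v-w$ as in (B). Apply (C$'$) to $\tilde z_k$ on each component of $\Omega_g$. We obtain $\zeta_k\in H^1(\Omega_g)$ that agree with $\tilde z_k$ outside sets $\omega_k$ of vanishing volume and perimeter. Then $e(\zeta_k)\to0$ in $L^2$ and $\zeta_k\to0$ in measure, so $\zeta_k\to0$ in $H^1(\Omega_g)$ by Korn's inequality.

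Extend $\zeta_k$ so that it tends to zero in $H^1(\Omega)$. At a.e. point of $I\setminus(J_{\tilde z_k}\cup\partial^*\omega_k)$, both traces of $\tilde z_k-\zeta_k$ vanish. Hence $(\tilde z_k-\zeta_k)1_{\Omega_b}$ jumps only on $J_{\tilde z_k}\cup\partial^*\omega_k$. Truncating its components at a sufficiently high level gives $z_k$.

2. Apply (D) to each component. The weighted gradients converge weakly, by the first paragraph of the proof of Lemma 4.2 with $SBV$ compactness in place of (A). Since their norms converge, they converge strongly. This persists when the weight is decreased to one that still tends to $1$ in measure. So we may take for $\chi_n$ the minimum of the $d$ phase fields. We may also multiply $z_n$ by any smooth cutoff that equals $1$ on $\operatorname{supp}z$. This proves the last claim if $\operatorname{supp}z\cap\overline{\Omega_g}=\emptyset$.

For general $z\in\mathcal Z$, cover $\bar I\cap\partial\Omega$ by finitely many open balls of small total perimeter and set $z=0$ in them. Then $\operatorname{supp}z\cap\overline{\Omega_g}$ is a compact subset of $I$. Transport $z$ for a short time along a field in $C_c^\infty(\Omega;\mathbb R^d)$ that points strictly into $\Omega_b$ on this set. The support then misses $\overline{\Omega_g}$. These operations change $z$ and $\nabla z$ arbitrarily little in $L^2$, and increase $\mathcal H(J_z)$ arbitrarily little. A diagonal argument concludes. ∎

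### 5.3. Transfer of Jumps

**Proposition 5.3.** *Let $\varphi_n\to K$ and $v\in\mathcal U$. Then there are $(v_n,\psi_n)\in V\times\Phi$ with $v_n=v$ on $\Omega_g$, $\psi_n\le\varphi_n$, $\psi_n\to K\cup J_v$, and*

$$g_n(\psi_n)^{1/2}e(v_n)\to e(v),\qquad\lambda v_n\to\lambda v\qquad\text{in }L^2 .$$

*Proof.* Put $K'=K\cup J_v$. It suffices to show that the infimum of

$$\|g_n(\psi_n)^{1/2}e(v_n)-e(v)\|+\|\lambda(v_n-v)\|+\int_\Omega\min\{|v_n-v|,1\}+\big(\mu_n[\psi_n](\Omega)-\mathcal H(K')\big)^+$$

over pairs with $v_n=v$ on $\Omega_g$ and $\psi_n\le\varphi_n$ tends to zero. Indeed, nearly optimal $\psi_n$ then screen $K$, and they screen $J_v$ by the proof of Lemma 4.2. Lemma 4.1(2) then gives $\psi_n\to K'$.

By Lemma 5.2(1) we may assume $v=w+z$ with $w\in V$ and $z\in\mathcal Z$. Passing to subsequences, we may assume (4.1). Fix a small $\eta$ and take $\delta$ from Lemma 5.1. Below, $c$ depends only on $d$ and $\mathcal H(K')$.

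*Step 1: covering.* By rectifiability, $\mathcal H$-a.e. point of $K'$ is the center of arbitrarily small $\delta$-flat cylinders with $\mathcal H((K'\triangle\Sigma)\cap\bar Z)\le\delta r^{d-1}$. At points of $I$ we take $\Sigma\subset I$. We can further arrange that each cylinder is either *old*, meaning $\mathcal H((K\triangle\Sigma)\cap\bar Z)\le\delta r^{d-1}$, or *new*, meaning $\mathcal H(K\cap\bar Z)\le\delta r^{d-1}$. Morse's covering theorem [1, Theorem 5.51] yields finitely many of them, $Z_j$, with disjoint closures that cover $K'$ up to measure $\delta$. Then $\sum_jr_j^{d-1}\le c$. In each $Z_j$ we use its own coordinates.

*Step 2: splitting off the jumps.* Choose $\zeta_j\in C_c^\infty(Z_j\cap\{|x_d-f_j|<r_j/2\})$ that equals $1$ on $\Sigma_j$ up to measure $\delta r_j^{d-1}$. Set

$$a_j(x)=\zeta_j(x)\operatorname{sign}(x_d-f_j(x'))\big(z(x)-z(x',2f_j(x')-x_d)\big),\qquad a_0=z-\sum_{j\ge1}1_{\{x_d>f_j\}}a_j .$$

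On $\Sigma_j$, both traces of $a_j$ equal $\zeta_j$ times the jump of $z$. So $a_j$ does not jump on $\Sigma_j$, and $a_0$ does not jump on $\Sigma_j\cap\{\zeta_j=1\}$. It follows that $\sum_{j\ge0}\mathcal H(J_{a_j})\le c\delta$. Moreover, $a_0\in\mathcal Z$.

Let $(a_{j,n},\chi_{j,n})$ be given by Lemma 5.2(2), with $a_{0,n}=0$ on $\Omega_g$. For $j\ge1$ choose $\xi_j\in C_c^\infty(Z_j;[0,1])$ that equals $1$ near $\operatorname{supp}a_j$ and on $B'_{(1-\eta)r_j}\times(-r_j/2,r_j/2)$. After a cutoff, $a_{j,n}$ vanishes outside $\{\xi_j=1\}$.

*Step 3: the competitor.* Fix a small $\rho>0$. Take $f_{j,n}$ from Lemma 5.1 in old cylinders, and $f_{j,n}=f_j$ in new ones. With $b_n=\sqrt{\kappa_n\varepsilon_n}$ and $s=x_d-f_{j,n}(x')$, define in $Z_j$

$$\vartheta_{j,n}=\min\{s^+/b_n,1\},\qquad\hat\varphi_n=1-\xi_j\exp\big(-\operatorname{dist}(s,[0,b_n])/\varepsilon_n\big).$$

Put $\hat\varphi_n=1$ outside the cylinders, and let

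$$v_n=w+a_{0,n}+\sum_{j\ge1}\vartheta_{j,n}a_{j,n},\qquad\psi_n=\min\Big\{\varphi_n,\ \hat\varphi_n,\ \min_{j\ge0}\chi_{j,n}\Big\}.$$

Since $\vartheta_{j,n}=0$ on $\Omega_g$, we have $v_n=v$ there.

*Step 4: surface energy.* Integration in $x_d$ gives $\limsup_n\mu_n[\hat\varphi_n](Z_j)\le(1+\eta^2/2)|B'_{r_j}|$. The function $\bar\varphi_n=\max\{\varphi_n,\hat\varphi_n\}$ tends to $1$ in $L^2$. In an old cylinder, it is at most $\eta$ at $(x',f_{j,n}(x'))$ for all $x'$ outside a set of measure $c\eta r_j^{d-1}$. Estimating the variation of $(1-\bar\varphi_n)^2/2$ on vertical lines, we find

$$\liminf_n\mu_n[\bar\varphi_n](Z_j)\ge|B'_{r_j}|-c\eta r_j^{d-1}.$$

Now use $\mu_n[\min\{\varphi_n,\hat\varphi_n\}]=\mu_n[\varphi_n]+\mu_n[\hat\varphi_n]-\mu_n[\bar\varphi_n]$. The contributions of the old cylinders cancel up to $c\eta$, so

$$\limsup_n\mu_n[\psi_n](\Omega)\le\mathcal H(K)+\sum_{j\text{ new}}|B'_{r_j}|+c\eta\le\mathcal H(K')+c\eta .$$

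*Step 5: strains.* Write $g=g_n(\psi_n)$. Where $a_{j,n}\otimes\nabla\vartheta_{j,n}\ne0$, we are in $\Omega_b$ and $\psi_n=0$. Hence

$$\|g^{1/2}a_{j,n}\otimes\nabla\vartheta_{j,n}\|^2=O(\kappa_n/b_n)\to0 .$$

In $\Omega_b$ we have $g\le\chi_{j,n}^2+\kappa_n$ and $g\to1$ in measure, so $g^{1/2}\nabla a_{j,n}\to\nabla a_j$ in $L^2(\Omega_b)$. Finally, for large $n$, $\vartheta_{j,n}=1_{\{x_d>f_j\}}$ outside the layer $L_j=\{|x_d-f_j|\le2\rho\}$. Therefore

$$\limsup_n\big(\|g^{1/2}\nabla v_n-\nabla v\|+\|v_n-v\|\big)\le\sum_{j\ge1}\big(\|\nabla a_j\|_{L_j}+\|a_j\|_{L_j}\big).$$

The $a_j$ do not depend on $\rho$. Let $\rho\to0$ and then $\eta\to0$. ∎

## 6. Limits of Phase-Field Evolutions

**Proposition 6.1.** *Let $G_n\to G$ uniformly, with $G_n$ and $G$ positive and continuous on $\bar\Omega$, and let $q_n\rightharpoonup q$ in $Q^M$.*

1. *If $\delta_n\to0$ and $y_n\in\mathcal S_n^{\delta_n}(G_n,q_n)$, then a subsequence converges in $Y^M$ to some $y\in\mathcal S(G,q)$, and $\varphi_n^i\to K^i$ for each $i$.*
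2. *The set $\mathcal S(G,q)$ is nonempty, and every Griffith evolution with fewer than $M$ steps can be continued. Every $y\in\mathcal S(G,q)$ is a limit of states $y_n\in\mathcal S_n^{\delta_n}(G,q)$ for some $\delta_n\to0$.*
3. *If $y_n\in\mathcal S(G_n,q_n)$, then a subsequence converges to some $y\in\mathcal S(G,q)$.*

*Proof.* 1. Assume inductively that $\varphi_n^{i-1}\to K^{i-1}$, and let $\mathcal E_n$ be the energy of $(u_n^i,\varphi_n^i)$ in (C$_n$). Comparison with $(0,\varphi_n^{i-1})$ and (2.1) give the bounds required in Lemma 4.2. They also give

$$\|(\varphi_n^i-\varphi_n^{i-1})^+\|^4_{L^4}\le c/\gamma_n=o(\varepsilon_n).$$

Let $u^i$ be the limit from Lemma 4.2. By Lemma 4.1(3), $\varphi_n^i$ screens $K^i:=K^{i-1}\cup J_{u^i}$. For any $v\in\mathcal U$, Lemma 4.1(2) and Proposition 5.3 yield

$$W(q^i;u^i)+\int_{K^i}G\,d\mathcal H\le\liminf_n\mathcal E_n\le\limsup_n\mathcal E_n\le W(q^i;v)+\int_{K^{i-1}\cup J_v}G\,d\mathcal H .$$

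So $u^i$ solves (C). Taking $v=u^i$ shows that $\mathcal E_n$ converges to the minimal value.

Each term of the energy satisfies its own lower bound, so each term converges. The convergences in Lemma 4.2 are therefore strong, and $e_n\to0$ in $L^2(A)$. Applying the lower bound with the weight $G-\min G$ gives $\limsup_n\mu_n[\varphi_n^i](\Omega)\le\mathcal H(K^i)$. Thus $\varphi_n^i\to K^i$.

2. Given a Griffith evolution with any number of steps, apply Proposition 5.3 successively with $v=u^i$. This produces $(u_n^i,\varphi_n^i)$ with $\varphi_n^i\le\varphi_n^{i-1}$ and $\varphi_n^i\to K^i$, whose states converge. Their energies tend to the minimal values in (C). By the argument of part 1, the minimal values in (C$_n$) have the same limits, so the errors $\delta_n$ tend to zero. Appending exact minimizers and using part 1 gives existence and continuation.

3. By part 2 there are indices $n_1<n_2<\dots$ and states in $\mathcal S^{1/k}_{n_k}(G_k,q_k)$ within distance $1/k$ of $y_k$. Apply part 1 to them. ∎

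## 7. Selection of Griffith Evolutions

Our task is now to remove the errors $\delta_n$ from Proposition 6.1(2) by changing only the control.

### 7.1. Closedness of the Cracks

We will need smooth functions that distinguish a crack from its complement. For this the crack must be closed. We use the method of [10], which was extended to elasticity in [4], and adapt it to the grip.

**Lemma 7.1.** *Each crack $K^i$ of a Griffith evolution has a representative that is closed in $\Omega$.*

*Proof.* Assume that $K^{i-1}$ is closed, and put $O=\Omega\setminus K^{i-1}$ and $u=u^i$. For balls in $O$ let

$$\mathcal E(x,r)=\frac12\int_{B_r(x)}\big(\mathbb Ce(u):e(u)+\lambda|u|^2\big)dx+\int_{J_u\cap B_r(x)}G\,d\mathcal H .$$

We claim that there is $\tau\in(0,\frac18)$ and, for each compact subset of $O$, numbers $\eta,r_0>0$ such that for $x$ in that subset

$$r\le r_0,\quad\mathcal E(x,r)\le\eta r^{d-1}\quad\Longrightarrow\quad\mathcal E(x,\tau r)\le\tau^{d-1/2}\mathcal E(x,r).\tag{7.1}$$

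Iterating (7.1) shows that $O_0=\{x\in O:r^{1-d}\mathcal E(x,r)\to0\text{ as }r\to0\}$ is open. By the density theorems, $O\setminus O_0$ equals $J_u\cap O$ up to an $\mathcal H$-null set. So $\Omega\setminus O_0$ is the required representative.

Suppose that (7.1) fails at points $x_k$ of a compact set, with $r_k\to0$ and $c_k:=r_k^{d-1}/\mathcal E(x_k,r_k)\to\infty$. Put $u_k=(c_k/r_k)^{1/2}u(x_k+r_k\,\cdot)$ and $\lambda_k=\lambda r_k^2$. Let $G_k$ and $D_k$ be the rescaled toughness and grip. Then $u_k$ minimizes

$$\mathcal F_k(v;A)=\frac12\int_A\big(\mathbb Ce(v):e(v)+\lambda_k|v|^2\big)dx+c_k\int_{J_v\cap A}G_k\,d\mathcal H$$

with respect to compactly supported perturbations in $B_1$ that are $H^1$ on $D_k$. Moreover, $\mathcal F_k(u_k;B_1)=1$ and $\mathcal F_k(u_k;B_\tau)>\tau^{d-1/2}$. By (C$'$) there are $v_k\in H^1(B_1)$ with $e(v_k)$ bounded in $L^2$ such that $\omega_k=\{v_k\neq u_k\}$ satisfies $c_k|\omega_k|\to0$.

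After restricting to $B_{1/4}$, we can also achieve $v_k=u_k$ on $D_k$. This is trivial unless $\partial D_k$ meets $B_{1/4}$. In that case $\partial D_k\cap B_1$ is a graph with slope tending to zero. The sets $D_k\cap B_1$ are then star-shaped with respect to balls of a fixed radius, so their Korn constants are bounded. Since $v_k-u_k$ vanishes on most of $D_k\cap B_1$, it is bounded in $H^1$ there. Extend it to $B_{1/4}$ by reflection across the graph, and subtract the extension from $v_k$. This at most doubles $|\omega_k|$.

Along a subsequence there are infinitesimal rigid motions $a_k$ with $v_k-a_k\rightharpoonup v$ in $H^1(B_{1/4})$. The energy bound shows that $\sqrt{\lambda_k}\,a_k$ is bounded, so we may assume that it converges to an affine map $a$. We may also assume $|e(v_k)|^2dx\overset*\rightharpoonup\sigma$. Put $\mathcal F(w;A)=\frac12\int_A(\mathbb Ce(w):e(w)+|a|^2)$. Since $|\omega_k|\to0$, we have

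$$\mathcal F(v;B_\rho)\le\liminf_k\mathcal F_k(u_k;B_\rho)\le1\qquad(\rho\le\tfrac14).$$

Let $\rho<\rho'<\frac14$ with $\sigma(\partial B_\rho)=0$, and let $w\in H^1(B_{1/4})$ equal $v$ outside $B_\rho$. Take a cutoff $\zeta$ that equals $1$ on $B_\rho$ and is supported in $B_{(\rho+\rho')/2}$. Consider the admissible competitor

$$u_k+(v_k-u_k)1_{B_{\rho_k}}+\zeta\,(w+a_k-v_k),\qquad\tfrac{\rho+\rho'}2<\rho_k<\rho' .$$

It has no jumps in $B_{\rho_k}$. By Fubini's theorem, $\rho_k$ can be chosen so that its jump set on $\partial B_{\rho_k}$ has measure $O(|\omega_k|)=o(1/c_k)$. Minimality gives

$$\limsup_k\mathcal F_k(u_k;B_\rho)\le\mathcal F(w;B_\rho)+c\,\sigma(\bar B_{\rho'}\setminus B_\rho)+c\,\mathcal F(v;B_{\rho'}\setminus B_\rho),$$

and the last two terms vanish as $\rho'\downarrow\rho$.

It follows that $\operatorname{div}\mathbb Ce(v)=0$ in $B_{1/4}$. Hence $|e(v)|^2+|a|^2$ is bounded on $B_{1/8}$ by a constant depending only on $\mathbb C$ and $d$. Taking $w=v$, we obtain $\limsup_k\mathcal F_k(u_k;B_\tau)\le c_*\tau^d$ with $c_*=c_*(\mathbb C,d)$. This is a contradiction if $\tau$ was chosen with $c_*\tau^{1/2}<1$. ∎

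### 7.2. Perturbation of the Toughness

Write $G=\exp\theta$ with $\theta\in C(\bar\Omega)$. Fix a countable set $\mathcal D\subset C^\infty(\bar\Omega;[-1,1])$ such that, for any two disjoint compact subsets of $\bar\Omega$, some $h\in\mathcal D$ equals $-1$ on the first and $1$ on the second. It suffices to choose one function for each pair of disjoint finite unions of closed dyadic cubes.

Let $U\subset Q^M\times Y^M$ be open, where $Q$ carries the norm topology, and let $0\le i\le M$. Define $\mathcal R_i(U)$ as the set of all $\theta$ for which there are $q\in Q_{ad}^M$ and $\bar y\in\mathcal S(G,q)$ such that

$$(q,y)\in U\quad\text{for every }y\in\mathcal S(G,q)\text{ with }y^1=\bar y^1,\dots,y^i=\bar y^i .$$

Thus $\theta\in\mathcal R_M(U)$ means that $U$ contains a feasible point of (P). At the other extreme, $\theta\in\mathcal R_0(U)$ means that some control forces *all* of its evolutions into $U$. The set $\mathcal R_0(U)$ is open by Proposition 6.1(3).

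**Lemma 7.2.** *If $\theta\in\mathcal R_i(U)$ and $i\ge1$, then there are $h\in\mathcal D$ and $t_0>0$ such that $\theta+th\in\mathcal R_{i-1}(U)$ for all $t\in(0,t_0)$.*

*Proof.* Take $q$ and $\bar y$ as in the definition, with underlying evolution $(u^l,K^l)_l$. By Lemma 7.1 we may assume that $K^i$ is closed in $\Omega$. For $m\in\mathbb N$ choose $h_m\in\mathcal D$ with $h_m=-1$ on $\overline{K^i}$ and $h_m=1$ where $\operatorname{dist}(\cdot,K^i)\ge1/m$. For $t>0$ put

$$G_{m,t}=G\exp(th_m),\qquad q_t^l=\begin{cases}\mathrm e^{-t/2}q^l,&l<i,\\ q^l,&l\ge i.\end{cases}$$

Then $q_t\in Q_{ad}^M$.

*The earlier cracks persist.* For $l<i$ we have $W(q_t^l;\mathrm e^{-t/2}v)=\mathrm e^{-t}W(q^l;v)$. Moreover, $G_{m,t}\ge \mathrm e^{-t}G$, with equality on $K^l$. Hence $(\mathrm e^{-t/2}u^l,K^l)_{l<i}$ solves the first $i-1$ steps of (C) for the data $(G_{m,t},q_t)$. By Proposition 6.1(2), it can be continued.

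*The $i$-th crack is selected.* Let $(u,K)$ be the $i$-th step of any continuation. The minimality of $u$ for $G_{m,t}$ and of $u^i$ for $G$ gives

$$W(q^i;u)+\int_KG_{m,t}\,d\mathcal H\le W(q^i;u^i)+\mathrm e^{-t}\int_{K^i}G\,d\mathcal H,$$

$$W(q^i;u^i)+\int_{K^i}G\,d\mathcal H\le W(q^i;u)+\int_KG\,d\mathcal H .$$

Adding these and dividing by $t$, we obtain

$$\int_KG\,\frac{\exp(th_m)-1}t\,d\mathcal H\le\frac{\mathrm e^{-t}-1}t\int_{K^i}G\,d\mathcal H.\tag{7.2}$$

Suppose that the lemma is false. Then for each $m$ there are arbitrarily small $t$ and continuations whose states $y_{m,t}$ satisfy $(q_t,y_{m,t})\notin U$. Let $t\to0$ and use Proposition 6.1(3). We get $y_m\in\mathcal S(G,q)$ that agrees with $\bar y$ in the first $i-1$ steps and satisfies $(q,y_m)\notin U$. By (7.2), its $i$-th crack $K_m$ obeys

$$\int_{K_m}Gh_m\,d\mathcal H\le-\int_{K^i}G\,d\mathcal H .$$

A subsequence of $y_m$ converges to some $y\in\mathcal S(G,q)$. Again $y$ agrees with $\bar y$ in the first $i-1$ steps, and $(q,y)\notin U$. Let $(u_*,K_*)$ be its $i$-th step. If $f\in C(\bar\Omega;[0,1])$ has support disjoint from $\overline{K^i}$, then $h_m\ge2f-1$ for large $m$. Hence

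$$\int_{K_*}G\,(2f-1)\,d\mathcal H\le-\int_{K^i}G\,d\mathcal H .$$

Let $f$ increase to $1$ outside $\overline{K^i}$. Since $K_*\subset\Omega$ and $K^i$ is closed in $\Omega$, this gives $\int_{K_*\triangle K^i}G\,d\mathcal H\le0$. Thus $K_*=K^i$.

Both $u_*$ and $u^i$ therefore minimize $W(q^i;\cdot)$ on the vector space $\{v\in\mathcal U:J_v\subset K^i\}$. So the quadratic part of $W$ vanishes on their difference, and (2.1) implies $y^i=\bar y^i$. By the choice of $\bar y$ we conclude $(q,y)\in U$, a contradiction. ∎

### 7.3. The Exceptional Set

For each $M$ fix a countable base $\mathcal B_M$ of $Q^M\times Y^M$, and put

$$\mathcal N=\bigcup_{M\ge1}\ \bigcup_{U\in\mathcal B_M}\big(\mathcal R_M(U)\setminus\mathcal R_0(U)\big).$$

This set is determined by the sharp model and $Q_{ad}$ alone.

**Theorem 7.3.**

1. *The set $\mathcal N\cap C^k(\bar\Omega)$ is meagre in $C^k(\bar\Omega)$ for each $k\in\{0,1,\dots,\infty\}$.*
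2. *Let $\mathbb P$ be a Borel probability measure on $C(\bar\Omega)$ whose null sets are preserved under translation by smooth functions. Then $\mathcal N$ is $\mathbb P$-null.*

By the Cameron–Martin theorem, part 2 applies to every Gaussian measure whose Cameron–Martin space contains $C^\infty(\bar\Omega)$. This includes Matérn fields with any continuous mean and arbitrarily small positive variance.

*Proof.* Fix $M$ and $U$, and omit $U$ from the notation.

1. Applying Lemma 7.2 $M$ times shows that $\mathcal R_M\cap C^k$ lies in the $C^k$-closure of the open set $\mathcal R_0\cap C^k$. The boundary of an open set is nowhere dense.

2. We show by induction that $\mathcal R_i\setminus\mathcal R_0$ is null. Suppose that $\mathcal R_{i-1}\subset\mathcal R_0\cup N$ for a Borel null set $N$. For $h\in\mathcal D$ and $m\in\mathbb N$ consider the Borel set

$$A_{h,m}=\{\theta\notin\mathcal R_0:\ \theta+th\in\mathcal R_0\text{ for a.e. }t\in(0,1/m)\}.$$

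Each translate $N-th$ is null. By Fubini's theorem, $\mathbb P$-a.e. $\theta$ therefore satisfies $\theta+th\notin N$ for all $h\in\mathcal D$ and a.e. $t$. So, by Lemma 7.2, the sets $A_{h,m}$ cover $\mathcal R_i\setminus\mathcal R_0$ up to a null set.

Fix $\theta$ and let $T=\{t\in\mathbb R:\theta+th\in A_{h,m}\}$. If $t\in T$, then $T\cap(t,t+1/m)$ has measure zero. Hence $T$ has no density points and is Lebesgue null. Fubini's theorem gives $\mathbb P(A_{h,m}-th)=0$ for a.e. $t$, and therefore $\mathbb P(A_{h,m})=0$. ∎

## 8. Convergence of (P$_n$) to (P)

We can now prove the main results, under the assumptions of Sections 2 and 3.

**Theorem 8.1.** *Let $\log G\notin\mathcal N$ and $M\ge1$.*

1. *The controls $q$ for which $\mathcal S(G,q)$ is a single point form a dense $G_\delta$ subset of $Q_{ad}^M$. Every feasible point of (P) is a limit of feasible points with such controls.*
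2. *For every $q\in Q_{ad}^M$ and every $y\in\mathcal S(G,q)$ there are $q_n\in Q_{ad}^M$ with*
$$q_n\to q\ \text{ in }Q^M,\qquad\sup_{y'\in\mathcal S_n(G,q_n)}\operatorname{dist}(y',y)\to0 .$$

*Proof.* 1. Let $U$ be an open set that contains a feasible point. Some $U'\in\mathcal B_M$ with $U'\subset U$ contains this point. So $\log G\in\mathcal R_M(U')$, and hence $\log G\in\mathcal R_0(U')$. Therefore

$$Q_U=\{q\in Q_{ad}^M:\{q\}\times\mathcal S(G,q)\subset U\}$$

is nonempty. By Proposition 6.1(3), $Q_U$ is open in $Q_{ad}^M$, and so is $O_m=\{q:\operatorname{diam}\mathcal S(G,q)<1/m\}$. Every control belongs to a feasible point. Taking for $U$ small neighborhoods of such points shows that $O_m$ is dense. By Baire's theorem, $\bigcap_mO_m$ is dense, so it meets every $Q_U$ as above. This proves both claims.

2. By part 1 there are $(\tilde q_k,\tilde y_k)\to(q,y)$ with $\mathcal S(G,\tilde q_k)=\{\tilde y_k\}$. For fixed $k$, Proposition 6.1(1) implies

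$$\sup_{y'\in\mathcal S_n(G,\tilde q_k)}\operatorname{dist}(y',\tilde y_k)\to0\qquad(n\to\infty).$$

Take $q_n=\tilde q_{k(n)}$ with $k(n)\to\infty$ sufficiently slowly. ∎

**Theorem 8.2.** *Problem (P) has a solution for every positive $G\in C(\bar\Omega)$. If $\log G\notin\mathcal N$, then the following holds for all $M$, $\alpha$ and $F$ as in Section 3 and all parameters satisfying (2.2).*

1. *Both $j_n$ and $j_n^+$ converge to $j$.*
2. *If $(q_n,y_n)$ is feasible for (P$_n$) and $J(q_n,y_n)-j_n\to0$, then a subsequence converges in $Q^M\times Y^M$ to a solution of (P). The controls converge strongly.*
3. *Every solution of (P) is the limit of such a sequence.*

*Proof.* The controls of a minimizing sequence are bounded, and $Q_{ad}$ is weakly closed. Existence thus follows from Proposition 6.1(3) and the weak lower semicontinuity of the norm. In the same way, Proposition 6.1(1) gives $\liminf_nj_n\ge j$.

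Let $(q,y)$ solve (P), and take $q_n$ from Theorem 8.1(2). By continuity of $J$,

$$j_n\le j_n^+\le\sup_{y'\in\mathcal S_n(G,q_n)}J(q_n,y')\to j .$$

This proves parts 1 and 3.

In part 2, Proposition 6.1(1) gives a subsequence with $q_n\rightharpoonup q$ and $y_n\to y\in\mathcal S(G,q)$. Then $j\le J(q,y)\le\lim_nJ(q_n,y_n)=j$, so $(q,y)$ solves (P). Since $F(y_n)\to F(y)$, the norms of the controls converge. Hence $q_n\to q$ strongly. ∎

## 9. An Illustration of the Exceptional Set

We close by showing that Theorems 8.1 and 8.2 can fail for a homogeneous body. The mechanism is the symmetry of one-dimensional phase fields observed by Francfort, Le and Serfaty [13].

Let $\Omega=(0,3)\times(0,1)$ and $\Omega_b=(1,2)\times(0,1)$. Let $\Gamma_D$ and $\Gamma_N$ be the left and right edges. Take $\mathbb C=\mathrm{Id}$, $\lambda=0$, $\beta=1$, $G\equiv1$, $M=1$, $K^0=\emptyset$, $\varphi_n^0=1$ and $Q_{ad}=\{se_1:s\ge0\}$. In addition to (2.2), assume that $\kappa_n\ge\varepsilon_n^m$ for some fixed $m$.

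**Proposition 9.1.** *In this setting, for every $\alpha>0$ there is a continuous $F\ge0$, depending only on the crack measure, such that $\liminf_nj_n\ge j+1$.*

*Proof.* Slicing in the direction $e_1$ bounds the energy in (C) below by $\min\{-3s^2/8,\ 1-s^2/2\}$. For $s=4$ this equals $-7$, and it is attained by $u=4e_11_{\{x_1>5/4\}}$. So $K=\{5/4\}\times(0,1)$ is a Griffith crack.

We claim that no subsequence of phase-field minimizers with bounded loads satisfies $\mu_n[\varphi_n]\overset*\rightharpoonup\mathcal H|_K$. Suppose otherwise, and omit the index $n$. The energy is at least $\frac\varepsilon2\|\partial_2\varphi\|^2$ plus the average of the one-dimensional energies on horizontal lines. The one-dimensional minimum is attained by fields independent of $x_2$. Hence $\varphi=\varphi(x_1)$ belongs to a one-dimensional minimizer.

The stress $\sigma$ of this minimizer is constant, and $\varphi\in C^1[0,3]$ with $\varphi'(0)=\varphi'(3)=0$. In the grip we have $\varepsilon^2\varphi''=\varphi-1$, so

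$$\varepsilon\varphi'(1)=-(1-\varphi(1))\tanh(1/\varepsilon),\qquad\varepsilon\varphi'(2)=(1-\varphi(2))\tanh(1/\varepsilon).\tag{9.1}$$

In $(1,2)$, the Euler–Lagrange equation and its first integral are

$$\varepsilon^2\varphi''=\varphi-1+\frac{\varepsilon\sigma^2(1-\kappa)\varphi}{g(\varphi)^2},\qquad\varepsilon^2\varphi'^2+\frac{\varepsilon\sigma^2}{g(\varphi)}-(1-\varphi)^2=H .$$

Integrating the second identity and using the energy bound gives $H=O(\varepsilon)$.

Since $\mu_n[\varphi_n]$ tends to zero near $x_1=1$ and $x_1=2$, both $\varphi(1)$ and $\varphi(2)$ tend to $1$. By Proposition 6.1(1), the phase fields screen $K$, so $\min_{[1,2]}\varphi\to0$. Evaluating the first integral at this interior minimum yields $\varepsilon\sigma^2\ge\kappa/2$ for large $n$. By (9.1), both $p=\varphi(1)$ and $p=\varphi(2)$ solve

$$\frac{\varepsilon\sigma^2}{g(p)}-\frac{(1-p)^2}{\cosh^2(1/\varepsilon)}=H .$$

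On $[\frac12,1]$ the derivative of the left side is at most $-\kappa/4+\cosh^{-2}(1/\varepsilon)$, which is negative for large $n$. Hence $\varphi(1)=\varphi(2)$ and $\varphi'(1)=-\varphi'(2)$. Uniqueness for the differential equation gives $\varphi(x_1)=\varphi(3-x_1)$ on $[1,2]$. This is incompatible with concentration at $x_1=5/4$ alone, and the claim follows.

Consequently there is $r>0$ such that, for large $n$, every phase-field minimizer with $\alpha s^2/2\le8\alpha+1$ satisfies $\operatorname{dist}(\mu_n[\varphi_n],\mathcal H|_K)\ge r$. Writing $\mu$ for the last component of $y$, put

$$F(y)=(8\alpha+1)\min\{1,\ \operatorname{dist}(\mu,\mathcal H|_K)/r\}.$$

Then $j\le8\alpha$, while $j_n\ge8\alpha+1$ for large $n$. ∎

By Theorems 7.3 and 8.2, multiplying this constant toughness by a log-normal Matérn field of arbitrarily small variance gives, almost surely, a problem without such a gap.

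## References

[1] L. Ambrosio, N. Fusco, and D. Pallara, *Functions of Bounded Variation and Free Discontinuity Problems*, Oxford University Press, 2000.

[2] L. Ambrosio and V. M. Tortorelli, *On the approximation of free discontinuity problems*, Boll. Unione Mat. Ital. B (7), 6 (1992), pp. 105–123.

[3] F. Cagnetti, A. Chambolle, and L. Scardia, *Korn and Poincaré–Korn inequalities for functions with a small jump set*, Math. Ann., 383 (2022), pp. 1179–1216.

[4] A. Chambolle, S. Conti, and F. Iurlano, *Approximation of functions with small jump sets and existence of strong minimizers of Griffith's energy*, J. Math. Pures Appl., 128 (2019), pp. 119–139.

[5] A. Chambolle and V. Crismale, *A density result in $GSBD^p$ with applications to the approximation of brittle fracture energies*, Arch. Ration. Mech. Anal., 232 (2019), pp. 1329–1378.

[6] A. Chambolle and V. Crismale, *Compactness and lower semicontinuity in $GSBD$*, J. Eur. Math. Soc., 23 (2021), pp. 701–719.

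[7] A. Chang, D. Dąbrowski, T. Orponen, and M. Villa, *Structure of sets with nearly maximal Favard length*, arXiv:2203.01279, 2022.

[8] G. Dal Maso, *Generalised functions of bounded deformation*, J. Eur. Math. Soc., 15 (2013), pp. 1943–1997.

[9] G. Dal Maso, G. A. Francfort, and R. Toader, *Quasistatic crack growth in nonlinear elasticity*, Arch. Ration. Mech. Anal., 176 (2005), pp. 165–225.

[10] E. De Giorgi, M. Carriero, and A. Leaci, *Existence theorem for a minimum problem with free discontinuity set*, Arch. Ration. Mech. Anal., 108 (1989), pp. 195–218.

[11] B. D. Duong and M. Friedrich, *Ambrosio-Tortorelli approximation of quasi-static crack evolution in planar linearized elasticity*, arXiv:2612.22479, 2026.

[12] G. A. Francfort and C. J. Larsen, *Existence and convergence for quasi-static evolution in brittle fracture*, Comm. Pure Appl. Math., 56 (2003), pp. 1465–1500.

[13] G. A. Francfort, N. Q. Le, and S. Serfaty, *Critical points of Ambrosio-Tortorelli converge to critical points of Mumford-Shah in the one-dimensional Dirichlet case*, ESAIM Control Optim. Calc. Var., 15 (2009), pp. 576–598.

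[14] G. A. Francfort and J.-J. Marigo, *Revisiting brittle fracture as an energy minimization problem*, J. Mech. Phys. Solids, 46 (1998), pp. 1319–1342.

[15] T. Gerasimov, U. Römer, J. Vondřejc, H. G. Matthies, and L. De Lorenzis, *Stochastic phase-field modeling of brittle fracture: computing multiple crack patterns and their probabilities*, Comput. Methods Appl. Mech. Engrg., 372 (2020), 113353.

[16] A. Giacomini, *Ambrosio-Tortorelli approximation of quasi-static evolution of brittle fractures*, Calc. Var. Partial Differential Equations, 22 (2005), pp. 129–172.

[17] A. Hehl and I. Neitzel, *Second-order optimality conditions of an optimal control problem governed by a regularized phase-field fracture propagation model*, Optimization, 72 (2023), pp. 1665–1689.

[18] A. M. Khludnev and G. Leugering, *Optimal control of cracks in elastic bodies with thin rigid inclusions*, ZAMM Z. Angew. Math. Mech., 91 (2011), pp. 125–137.

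[19] G. Leugering, J. Sokołowski, and A. Żochowski, *Control of crack propagation by shape-topological optimization*, Discrete Contin. Dyn. Syst., 35 (2015), pp. 2625–2657.

[20] A. Mielke and F. Rindler, *Reverse approximation of energetic solutions to rate-independent processes*, NoDEA Nonlinear Differential Equations Appl., 16 (2009), pp. 17–40.

[21] D. A. Molodtsov, *The solution of a class of non-antagonistic games*, USSR Comput. Math. Math. Phys., 16 (1976).

[22] I. Neitzel, T. Wick, and W. Wollner, *An optimal control problem governed by a regularized phase-field fracture propagation model*, SIAM J. Control Optim., 55 (2017), pp. 2271–2288.

[23] I. Neitzel, T. Wick, and W. Wollner, *An optimal control problem governed by a regularized phase-field fracture propagation model. Part II: The regularization limit*, SIAM J. Control Optim., 57 (2019), pp. 1672–1690.

[24] F. Rindler, *Approximation of rate-independent optimal control problems*, SIAM J. Numer. Anal., 47 (2009), pp. 3884–3909.
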